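# On the effect of parity on symmetric rendezvous in finite projective spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two players look for each other on $n$ locations for which they have no common names. With distinct roles they meet after $\frac{n+1}{2}$ rounds on average. If they must use the same randomized strategy, the expected time is known to grow by an amount linear in $n$. We call this increase the *price of symmetry*.

We ask what becomes of the price when the locations are the points of the projective space $\mathrm{PG}(d,q)$, and the players see the geometry but share no coordinates. The answer depends on the parity of $d$: the price is $\Theta(n)$ for odd $d$ and $\Theta(n/q)$ for even $d$, with absolute implied constants. For even $d\ge4$ it is $(1+o(1))\frac{n}{2q}$ as $q\to\infty$.

We also show that if the players' labellings differ by a random element of a triply transitive group, then the price in the game stopped after $n$ rounds is at least $n/10-O(n^{2/3})$. The constant $1/10$ is best possible for that game.

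## 1 Introduction

In the rendezvous game on $n$ locations, which goes back to Alpern (see [2]), each of two players visits one location per round until both choose the same one. Their labellings of the locations differ by an unknown, uniformly random permutation. Anderson and Weber [3] showed that players with distinct roles do best when one waits and the other tours all locations. This takes $\frac{n+1}{2}$ rounds on average. In the *symmetric* game the players draw their moves independently from one strategy, and here Anderson and Weber achieved about $0.829n$.

Their strategy is optimal for $n=2$ and $n=3$ [3, 11]. It is now known not to be optimal for any $n\ge4$ [6], nor asymptotically [7, 9]. Symmetry nevertheless has a linear price. Dani, Hayes, Moore and Russell [8] proved an asymptotic lower bound of $0.638n$ on the expected time, and Du [9] raised it to $0.811n$ by a computer-assisted argument. Bonamy, Pilipczuk and Sereni [4] proved the bound $\frac{n+1}{2}+2^{-36}n$ for every $n\ge2$, even when the game is stopped after $n$ rounds.

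The proof in [4] has a feature that the stronger bounds lack. It rests on the second and fourth moments of the number of meetings, so it never looks at the images of more than four locations at once. This raises the question of how much structure the players may share before symmetry becomes cheap. As in Alpern's general framework [1], we describe shared structure by a group from which the unknown permutation is drawn. Dani et al. [8] considered automorphism groups of graphs. They showed, for instance, that on a cycle of prime length with suitable extra edges, symmetric players can meet within $n$ rounds with high probability.

Projective spaces are a natural test for the method of [4]. Their groups are doubly transitive, so all second moments are the same as in the classical game. The geometry shows only in triples of points.

**Our contribution.** We determine the order of the price of symmetry in every space $\mathrm{PG}(d,q)$, for both the stopped and the unstopped game (Theorem 1). It is $\Theta(n)$ in odd dimension and $\Theta(n/q)$ in even dimension. Thus, over a large field, symmetry is almost free in dimensions $2,4,6,\dots$ and costs a constant factor in dimensions $1,3,5,\dots$. In even dimension we also find the leading constant as $q\to\infty$, in both games for $d\ge4$ and in the stopped game for $d=2$.

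In particular, double transitivity does not force a linear price. We prove that triple transitivity does, and that the best asymptotic constant for the stopped game is $1/10$ (Theorem 2). This extends the asymptotic conclusion of [4] to all triply transitive groups. We do not improve the bounds of [8, 9] for the full symmetric group.

The role of parity is easy to guess. Two subspaces whose dimensions add up to $d$ always intersect, and there are about $n$ ways to pick a point from each. If $d$ is even, both players can use dimension $d/2$, much as lines of a plane serve as quorums in Maekawa's protocol [10]. If $d$ is odd, they would have to agree on who takes the larger subspace.

The difficulty is to exclude all other strategies. Subspaces are not the only useful sets: in a plane of square order, for example, a Baer subplane meets every line. Our proof classifies nothing. We show that two moving players can be efficient only if two typical rounds span a pair of lines on which many more than $q$ pairs of points are tested. We then count tested pairs inside random subspaces. In odd dimension there is a codimension at which this count is of order $q$ and is concentrated, which rules such lines out.

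The translation of the game into moments of the number of meetings comes from [4]. The division of rounds according to how often a location is visited comes from [8].

## 2 The model and the problem

Let $G$ be a transitive permutation group on a set $\Omega$ of $n$ locations. We use the vocabulary of [4]. A *tactic* is a map $\tau\colon[n]\to\Omega$, and a *strategy* is a probability distribution on tactics. Players $A$ and $B$ draw tactics $\tau_A,\tau_B$ independently from the same strategy. Independently of them, a *binding* $\pi$ is drawn uniformly from $G$. The waiting time in the *stopped game* is
$$T=\min\bigl(\{i:\pi(\tau_A(i))=\tau_B(i)\}\cup\{n+1\}\bigr).$$
In the *unstopped game* tactics are infinite sequences, and $T$ is the first round in which the players meet.

Each round produces a meeting with probability $1/n$. So the asymmetric optimum is $\frac{n+1}{2}$ for every $G$: waiting and touring achieves it, and the union bound shows that nothing is better. We define the price of symmetry by
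$$\rho(G)=\inf\mathbb E\,T-\frac{n+1}{2},$$
where the infimum is over all strategies in the stopped game. We define $\rho_\infty(G)$ in the same way for the unstopped game. Independent uniform visits give expected time $n$, so $0\le\rho(G)\le\rho_\infty(G)\le n/2$.

**Theorem 1.** *Let $d\ge1$, let $q$ be a prime power, and let $\mathrm{PGL}_{d+1}(q)\le G\le\mathrm{P\Gamma L}_{d+1}(q)$ act on the $n=\frac{q^{d+1}-1}{q-1}$ points of $\mathrm{PG}(d,q)$.*

1. *If $d$ is odd, then $\rho(G)$ and $\rho_\infty(G)$ are $\Theta(n)$. Both are at least $n/18$ once $q$ exceeds an absolute constant.*
2. *If $d$ is even, then $\rho(G)$ and $\rho_\infty(G)$ are $\Theta(n/q)$. For $d\ge4$ both are $(1+o(1))\frac{n}{2q}$. For $d=2$ we have $\rho(G)=(1+o(1))\frac nq$.*

*The implied constants are absolute, and $o(1)$ tends to $0$ as $q\to\infty$, uniformly in $d$ and $G$.*

**Theorem 2.** *If $G$ is triply transitive, then $\rho(G)\ge n/10-O(n^{2/3})$. If $m$ is prime and $G=\mathrm{PGL}_2(2^m)$ acts on the $n=2^m+1$ points of the projective line, then $\rho(G)\le\left(\frac1{10}+\frac1m\right)(n+1)$.*

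Both proofs use the following notation. A *cell* is a pair $(x,y)\in\Omega\times\Omega$, and it is *hit* if $\pi(x)=y$. Two cells are *disjoint* if they differ in both coordinates. Distinct hit cells are always disjoint. For a set $F$ of cells, let $D(F)$ be the set of ordered pairs of disjoint cells of $F$, and let $X_F$ be the number of hit cells of $F$. The *overlap* of $F$ is
$$\omega(F)=\mathbb E_\pi\max(X_F-1,0).$$
It is monotone in $F$, and $\mathbb P(X_F=0)=1-|F|/n+\omega(F)$.

Given two tactics and $r\le n$, put
$$F_r=\{(\tau_A(i),\tau_B(i)):i\le r\},\qquad \Lambda_r=\frac{r-|F_r|}{n}+\omega(F_r).$$
For these tactics $\mathbb P_\pi(T>r)=1-r/n+\Lambda_r$. Summing over $0\le r\le n$ and averaging over the tactics, we obtain for the stopped game
$$\mathbb E\,T=\frac{n+1}{2}+\sum_{r=1}^n\mathbb E\,\Lambda_r.\tag{1}$$
So the price has two sources: repeated cells and overlap.

**Definition 3.** Fix a threshold $L>0$. A player with tactic $\tau$ is *passive in round $i$* if $\tau$ takes the value $\tau(i)$ more than $L$ times. Otherwise she is *active in round $i$*. A set of cells is *$L$-sparse* if at most $L$ of its cells share a first coordinate and at most $L$ share a second coordinate.

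Each player is passive at no more than $n/L$ locations. Hence the rounds in which both are passive produce at most $n^2/L^2$ distinct cells. The rounds in which both are active produce an $L$-sparse set. In an $L$-sparse set $F$, at most $2L|F|$ of the $|F|^2$ ordered pairs fail to be disjoint.

## 3 Proof of Theorem 1

Throughout this section $G$ is as in Theorem 1, and dimensions are projective. All $o(1)$ terms refer to $q\to\infty$ and are uniform in the other data.

### 3.1 Even dimension gives a fast strategy

**Lemma 4.** *If $d=2k$, then*
$$\rho_\infty(G)\le\frac{n}{2q}+\frac{32n}{q^2}+\frac{17n}{q^k}.$$
*If $d=2$, then also $\rho(G)\le q+O(1)$.*

*Proof.* Fix a $k$-dimensional subspace $U$ and a hyperplane $U_\infty$ of $U$. Identify $U\setminus U_\infty$, by any bijection, with a field $K$ of order $q^k$. List $K^2$ as $(v_1,w_1),\dots,(v_M,w_M)$, where $M=q^d$.

Each player picks a uniform *slope* $\alpha\in K$ and visits $v_i+\alpha w_i$ in round $i\le M$. This is the usual construction of orthogonal Latin squares: players with different slopes run through all cells of $K\times K$. In each later round she tosses a fair coin and accordingly visits a uniform point of $U$ or of $U_\infty$.

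Since $\pi(U)\cap U\ne\emptyset$, some cell of $U\times U$ is hit. For the analysis, choose one such cell $(x,y)$ uniformly. If $g,g'\in G$ stabilize $U$, then $g'\pi g^{-1}$ is distributed as $\pi$, so $(gx,g'y)$ is distributed as $(x,y)$. The stabilizer of $U$ is transitive on $U$, so $(x,y)$ is uniform on $U\times U$. It is independent of the players' choices. We distinguish three cases, using $|U|\le2q^k$ and $|U_\infty|\le2q^{k-1}$.

- The slopes differ and $x,y\notin U_\infty$. The conditional expectation of $T$ is then at most $\frac{M+1}{2}$.
- The slopes differ and $x$ or $y$ lies in $U_\infty$. This has probability at most $2|U_\infty|/|U|\le2/q$. The conditional expectation is at most $M+4|U||U_\infty|\le M+16M/q$.
- The slopes agree. This has probability $q^{-k}$. The conditional expectation is at most $M+4|U|^2\le17M$.

Therefore
$$\mathbb E\,T\le\frac{M+1}{2}+\frac2q\left(\frac M2+\frac{16M}{q}\right)+\frac{17M}{q^k}.$$
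The first assertion follows because $n\ge M+M/q$.

Now let $d=2$ and stop the game after $n=q^2+q+1$ rounds. The last two cases have total probability at most $3/q$ and cost at most $n+1$. Hence
$$\mathbb E\,T\le\frac{q^2+1}{2}+\frac3q\left(\frac{q^2}{2}+O(q)\right)=\frac{n+1}{2}+q+O(1).\qquad\square$$

### 3.2 Passive and active rounds

For the rest of Section 3 we set
$$j=\left\lfloor\frac{d-1}{2}\right\rfloor,\qquad Q=q^{d-2j},\qquad L=n^{1/2}Q^{1/3}.$$
Parity enters the lower bound only here: $Q=q$ for odd $d$, and $Q=q^2$ for even $d$. The following lemma is the core of the proof.

**Lemma 5.** *Let $F$ be an $L$-sparse set of $cn$ cells, where $c\le1$. Then*
$$\omega(F)\ge\frac{c^2}{2+2c}-o(1)\quad\text{if $d$ is odd},\qquad \omega(F)\ge\frac{c-o(1)}{q}\quad\text{if $d$ is even}.$$

We first draw the consequence for large fields.

**Corollary 6.** *If $d$ is odd and $q$ is large enough, then $\rho(G)\ge n/18$. If $d$ is even, then $\rho(G)\ge(1-o(1))\frac{n}{2q}$.*

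*Proof (assuming Lemma 5).* Fix a strategy and $r\le n$. Suppose that both players are passive in $hn$ of the first $r$ rounds and both are active in $cn$ of them. Let $F$ be the set of cells of the latter rounds, and write $|F|=c'n$. The former rounds produce at most $n^2/L^2=nQ^{-2/3}$ cells, so
$$\Lambda_r\ge(h-Q^{-2/3})+(c-c')+\omega(F).\tag{2}$$
Let $\theta_i$ be the probability that a player is passive in round $i$. The tactics are independent and identically distributed, so
$$\mathbb E\,h=\frac1n\sum_{i\le r}\theta_i^2,\qquad \mathbb E\,c=\frac1n\sum_{i\le r}(1-\theta_i)^2.\tag{3}$$

Lemma 5 gives a linear bound $\omega(F)\ge\gamma c'-\delta$. For even $d$ take $\gamma=1/q$ and $\delta=o(1/q)$. For odd $d$ take $\gamma=7/32$ and $\delta=1/32+o(1)$, which is allowed because
$$\frac{z^2}{2+2z}-\frac{7z-1}{32}=\frac{(3z-1)^2}{32(1+z)}\ge0\qquad(z\ge0).$$
As $\gamma\le1$ and $c'\le c$, inequality (2) yields $\Lambda_r\ge h+\gamma c-\delta-Q^{-2/3}$. For every $\theta$ we have $\theta^2+\gamma(1-\theta)^2\ge\frac{\gamma}{1+\gamma}$. By (1) and (3),
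$$\rho(G)\ge\left(\frac{\gamma}{2+2\gamma}-\delta-Q^{-2/3}\right)n.$$
For odd $d$ the bracket is $\frac7{78}-\frac1{32}-o(1)$, and $\frac7{78}-\frac1{32}>\frac1{18}$. For even $d$ it is $\frac{1-o(1)}{2q}$, since $Q^{-2/3}=q^{-4/3}$. $\square$

The next two subsections prove Lemma 5.

### 3.3 Light boxes give large overlap

Let $e=(x,y)$ and $f=(x',y')$ be disjoint cells of a set $F$. Their *box* is $\ell\times\ell'$, where $\ell$ is the line through $x,x'$ and $\ell'$ is the line through $y,y'$. Their *weight* $w(e,f)$ is the number of cells of $F$ that lie in the box and are disjoint from both $e$ and $f$. Thus $w(e,f)\le(q-1)^2$.

**Lemma 7.** *If $|F|=cn$ with $c\le1$, then*
$$\omega(F)\ \ge\ \frac1{n^2}\sum_{(e,f)\in D(F)}\left(2+\frac{w(e,f)}{q-1}+\Bigl(1+\frac2q\Bigr)c\right)^{-1}\ \ge\ \frac{|D(F)|}{(q+3)\,n^2}.$$

*Proof.* Write $X=X_F$. There are $X(X-1)$ ordered pairs of distinct hit cells. By double transitivity, two given disjoint cells are both hit with probability $\frac1{n(n-1)}$. Hence
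$$\omega(F)=\frac{1}{n(n-1)}\sum_{(e,f)\in D(F)}\mathbb E\left[\frac1X\;\middle|\;e,f\text{ hit}\right].$$

Condition on $e$ and $f$ being hit. Then $\pi(\ell)=\ell'$. The pointwise stabilizer of $y,y'$ is transitive on $\ell'\setminus\{y,y'\}$ and on $\Omega\setminus\ell'$. So each cell counted by $w(e,f)$ is hit with probability $\frac1{q-1}$. Each cell of $(\Omega\setminus\ell)\times(\Omega\setminus\ell')$ is hit with probability $\frac{1}{n-q-1}$. Such cells exist only if $d\ge2$, and then $\frac{n}{n-q-1}\le1+\frac2q$. Apart from $e$ and $f$, no other cell can be hit. Therefore
$$\mathbb E[X\mid e,f\text{ hit}]\le2+\frac{w(e,f)}{q-1}+\Bigl(1+\frac2q\Bigr)c\le q+3,$$
and Jensen's inequality finishes the proof. $\square$

### 3.4 Most boxes are light

The boxes spanned by $F$ may be very unlike random boxes. However, a product of two subspaces that contains $e$ and $f$ contains their whole box. We combine this observation with the pairwise independence of random linear maps, familiar from universal hashing [5].

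**Lemma 8.** *Let $F$ be $L$-sparse and let $\eta>0$. The number of pairs $(e,f)\in D(F)$ with $w(e,f)>(1+\eta)|F|/q^{2j}$ is at most*
$$(1+1/\eta)^2\,|F|\,(q^{2j}+2Lq^j).$$

*Proof.* Call such pairs *heavy*. Choose two linear maps $\mathbb F_q^{d+1}\to\mathbb F_q^{j}$ uniformly and independently. Let $H,H'\subseteq\Omega$ be the sets of points in their kernels, and put $p=q^{-j}$. Distinct points are spanned by linearly independent vectors, so the events $x\in H$ are pairwise independent. Each has probability $p$.

Let $N=|F\cap(H\times H')|$ and $\mu=\mathbb E\,N=p^2|F|$. Two disjoint cells lie in $H\times H'$ independently. Two cells sharing exactly one coordinate both lie there with probability $p^3$. By sparseness,
$$\operatorname{Var}N\le|F|(p^2+2Lp^3).$$

Suppose that $H\times H'$ contains both cells of some heavy pair. Then it contains their box, so $N>(1+\eta)\mu$, and hence $N\le(1+1/\eta)(N-\mu)$. In any case $H\times H'$ contains at most $N^2$ heavy pairs. So the number of heavy pairs it contains is always at most $(1+1/\eta)^2(N-\mu)^2$.

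A given heavy pair is contained in $H\times H'$ with probability $p^4$. Taking expectations, we see that there are at most $p^{-4}(1+1/\eta)^2\operatorname{Var}N$ heavy pairs. $\square$

*Proof of Lemma 5.* Let $\eta=q^{-1/18}$. If $c\le14\eta$, both bounds hold because $\omega(F)\ge0$. So assume that $c>14\eta$. We have
$$q^{2j}=q^d/Q\le n/Q\le\eta^3n,\qquad L\le Lq^j\le nQ^{-1/6}\le\eta^3n.$$
By Lemma 8 there are at most $4\eta^{-2}\cdot|F|\cdot3\eta^3n=12\eta n|F|$ heavy pairs. At most $2\eta n|F|$ ordered pairs are not disjoint. Thus at least $c(c-14\eta)n^2$ pairs in $D(F)$ have weight at most
$$(1+\eta)\frac{cnQ}{q^d}=(1+o(1))\,cQ,$$
where we used $1\le n/q^d\le\frac q{q-1}$. Lemma 7 now gives
$$\omega(F)\ge\frac{c\,(c-14\eta)}{2+(1+o(1))(1+Q/q)\,c}.$$
If $d$ is odd, the denominator is $2+2c+o(1)$. If $d$ is even, it is $(1+o(1))qc$, because $qc>14q\eta\to\infty$. $\square$

### 3.5 In a plane, repetitions double the price

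For $d=2$, the strategy of Lemma 4 has only $q$ slopes, and the chance of equal slopes affects the leading term. We show that no strategy avoids this loss.

**Lemma 9.** *If $d=2$, then $\rho(G)\ge(1-o(1))\,n/q$.*

*Proof.* By (1), it suffices to prove $\mathbb E\,\Lambda_r\ge(2r/n-o(1))/q$, uniformly in $r$ and the strategy. Suppose this fails. Then for some fixed $\varepsilon>0$ there is a sequence of instances with $q\to\infty$ and
$$\mathbb E\,\Lambda_r\le\frac2q\left(\frac rn-\varepsilon\right).\tag{4}$$
In particular $r\ge\varepsilon n$ and $\mathbb E\,\Lambda_r\le2/q$.

Use the notation of (2). That inequality gives $\mathbb E\,h=o(1)$ and $\mathbb E(c-c')=o(1)$. By (3) and the Cauchy–Schwarz inequality,
$$\mathbb E\left(\frac rn-c\right)\le\frac2n\sum_{i\le r}\theta_i\le2\sqrt{\mathbb E\,h}=o(1).$$
Hence $\mathbb E|F|=(1-o(1))r$, and Lemma 5 gives
$$\mathbb E\,\omega(F_r)\ge(1-o(1))\frac{r}{nq}.\tag{5}$$

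**Assertion 1.** *With probability $1-o(1)$, player $A$ spends $(1-o(1))r$ of the first $r$ rounds on a single line.*

*Proof.* By Markov's inequality, with probability $1-o(1)$ we have both $|F|=(1-o(1))r$ and $\omega(F)\le q^{-23/24}$. Assume this, and put $\Delta=nq^{-1/12}$. A pair of weight below $\Delta$ contributes at least a constant times $q^{-11/12}$ to the sum in Lemma 7. So there are only $o(n^2)$ such pairs.

For a line $\ell$, let $N(\ell)$ count the cells of $F$ whose first coordinate is on $\ell$. Call $\ell$ *rich* if $N(\ell)\ge\Delta$. All but $o(n^2)$ ordered pairs from $F$ are disjoint and have weight at least $\Delta$. Therefore
$$\sum_{\ell\text{ rich}}N(\ell)^2\ge(1-o(1))r^2.$$
Two lines share one point, so any $t$ lines satisfy $\sum N(\ell)\le r+t^2L$. Take $t=\lceil2q^{1/12}\rceil$. Since $L\le nq^{-1/3}$, we have $t^2L=o(n)$, whereas $t\Delta\ge2n$. So fewer than $t$ lines are rich, and $\sum_{\ell\text{ rich}}N(\ell)\le(1+o(1))r$. Comparing the two sums, we find a line with $N(\ell)\ge(1-o(1))r$. $\lrcorner$

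For $i\le r$, let $a_i$ be the number of rounds $i'\le r$ with $\tau_A(i')=\tau_A(i)$. Define $b_i$ likewise for $B$. A line has $q+1$ points, so Assertion 1 and the convexity of $z\mapsto z^{3/2}$ give
$$\mathbb E\sum_{i\le r}\sqrt{a_i}\ge(1-o(1))\,r^{3/2}q^{-1/2}.$$
Suppose the cell of round $i$ occurs $k_i$ times in the first $r$ rounds. Then $k_i\le\sqrt{a_ib_i}$. Summing over ordered pairs of distinct rounds $i,i'\le r$, we get
$$r-|F_r|=\sum_{i\le r}\frac{k_i-1}{k_i}\ge\sum_{i\ne i'}\frac{\mathbf 1[\tau_A(i)=\tau_A(i')]}{\sqrt{a_i}}\cdot\frac{\mathbf 1[\tau_B(i)=\tau_B(i')]}{\sqrt{b_i}}.$$
The two factors in each term are independent and identically distributed. By the Cauchy–Schwarz inequality, and since $r/q\to\infty$,
$$\mathbb E(r-|F_r|)\ge\frac1{r^2}\left(\mathbb E\sum_{i\le r}\frac{a_i-1}{\sqrt{a_i}}\right)^2\ge(1-o(1))\frac rq.$$
Together with (5), this contradicts (4). $\square$

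### 3.6 Wrapping up the proof

Small fields require one more estimate. It concerns tactics alone and does not involve the group. Put
$$\kappa(s)=\frac{3-s}{6},\qquad \Lambda_r^*=\frac{r-|F_r|}{n}+\kappa\Bigl(\frac rn\Bigr)\frac{|D(F_r)|}{n^2}.$$

**Lemma 10.** *Every strategy on $n$ locations satisfies $\sum_{r=1}^n\mathbb E\,\Lambda_r^*\ge n/10-O(n^{2/3})$.*

We prove this in Section 4.2, independently of the present section.

*Proof of Theorem 1.* Lemma 7 gives $(q+3)\Lambda_r\ge\Lambda_r^*$. By (1) and Lemma 10, we have $\rho(G)\ge\frac{n}{11(q+3)}$ once $n$ exceeds an absolute constant.

Only finitely many groups $G$ remain, and each has $\rho(G)>0$. Indeed, the players draw the same tactic with probability at least $n^{-n}$. In that case their first two cells are equal or disjoint, so $\Lambda_2\ge n^{-2}$. Hence $\rho(G)$ is always at least a positive absolute constant times $n/q$.

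For odd $d$, this gives a linear lower bound when $q$ is bounded, and Corollary 6 gives $n/18$ when $q$ is large. Since $\rho(G)\le\rho_\infty(G)\le n/2$, part 1 follows. For even $d$, Lemma 4 gives the matching upper bound $O(n/q)$. The asymptotic formulas follow from Lemma 4, combined with Corollary 6 for $d\ge4$ and with Lemma 9 for $d=2$. $\square$

## 4 Proof of Theorem 2

### 4.1 Three moments give the lower bound

Let $G$ be triply transitive and write $X=X_{F_r}$. Then
$$\mathbb E\binom X2=\frac{|D(F_r)|}{2n(n-1)}.$$
Given that two cells are hit, any further cell is hit with probability at most $\frac1{n-2}$. Since $\frac{r-2}{n-2}\le\frac rn$, it follows that $\mathbb E\binom X3\le\frac{r}{3n}\,\mathbb E\binom X2$. For $X\ge1$ we have
$$X-1=\binom X2-\binom X3+\binom{X-1}{3}.\tag{6}$$
Thus $\omega(F_r)\ge\left(1-\frac r{3n}\right)\mathbb E\binom X2$, which gives $\Lambda_r\ge\Lambda_r^*$. The lower bound of Theorem 2 now follows from (1) and Lemma 10.

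This argument applies to any random binding under which each triple of distinct locations has a uniformly distributed image among such triples.

### 4.2 Few repetitions give many disjoint pairs

We now prove Lemma 10, using Definition 3 with $L=n^{2/3}$.

Fix $r$ and put $s=r/n$. Divide the first $r$ rounds into four types, according to whether neither player, only $A$, only $B$, or both are active. Let $hn,an,bn,cn$ be the numbers of rounds of these types. The type of a round is determined by its cell. Let $h'n,a'n,b'n,c'n$ be the numbers of distinct cells of each type. Define
$$P(a,b,c)=(a+b+c)^2-a^2-b^2=2(a+c)(b+c)-c^2.$$

**Assertion 2.** *We have $\Lambda_r^*\ge h+\kappa(s)P(a,b,c)-2n^{-1/3}$.*

*Proof.* Consider ordered pairs of cells of the last three types, not both of the second type and not both of the third. There are $n^2P(a',b',c')$ of them. If the two cells of such a pair share a coordinate, then the corresponding player is active at that location. So at most $2Ln$ of these pairs fail to be disjoint. Since $h'\le n/L^2=n^{-1/3}$ and $\kappa\le\frac12$, we obtain
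$$\Lambda_r^*\ge h+(a-a')+(b-b')+(c-c')+\kappa(s)P(a',b',c')-2n^{-1/3}.$$
On nonnegative triples with sum at most $1$, each partial derivative of $\kappa(s)P$ is at most $1$. The assertion follows. $\lrcorner$

For $t\in(0,1]$, let $p(t)$ be the probability that a player is active in round $\lceil tn\rceil$. She is active in two given rounds with probability at most the smaller of the two individual probabilities. Independence of the players therefore gives
$$\mathbb E\,h=\int_0^s(1-p)^2,\qquad \mathbb E\,(a+c)(b+c)=\left(\int_0^sp\right)^2,\qquad \mathbb E\,c^2\le\int_0^s\!\!\int_0^s\min(p(t),p(u))^2\,dt\,du.$$
Let $g(x,y)=2xy-\min(x,y)^2$, which lies in $[0,1]$ for $x,y\in[0,1]$. Assertion 2 yields $\mathbb E\,\Lambda_r^*\ge J(r/n)-2n^{-1/3}$, where
$$J(s)=\int_0^s(1-p(t))^2\,dt+\kappa(s)\int_0^s\!\!\int_0^s g(p(t),p(u))\,dt\,du.$$
The function $J$ is $3$-Lipschitz, so $\sum_{r=1}^nJ(r/n)\ge n\int_0^1J-3$. It remains to prove that $\int_0^1J\ge\frac1{10}$. We reduce this to an inequality in two variables.

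**Assertion 3.** *If $\frac75\le\beta\le\frac{13}5$ and $x,y\in[0,1]$, then*
$$\beta(1-x)^2+(4-\beta)(1-y)^2+g(x,y)\ge\tfrac45.$$

*Proof.* The range of $\beta$ is invariant under $\beta\mapsto4-\beta$, so we may assume that $x\le y$. Write $x=\frac45+\xi$ and $y=\frac45+\zeta$. The left side equals
$$\tfrac45+\tfrac{2\beta}{5}(\zeta-\xi)+(\beta-1)\xi^2+2\xi\zeta+(4-\beta)\zeta^2.$$
The linear term is nonnegative. So is the quadratic form, because $\beta>1$ and $(\beta-1)(4-\beta)\ge\frac{26}{25}$. $\lrcorner$

Set $K(u)=2\int_u^1\kappa=\frac{(1-u)(5-u)}{6}$. Changing the order of integration gives
$$\int_0^1J=\int_0^1(1-t)(1-p(t))^2\,dt+\iint_{0<t<u<1}K(u)\,g(p(t),p(u))\,dt\,du.$$
We spread the first integral over pairs $t<u$. Let $\beta(u)=\frac{13-3u}{5-u}$, which lies in $[\frac52,\frac{13}5]$. Then
$$\int_t^1K(u)\beta(u)\,du+tK(t)\bigl(4-\beta(t)\bigr)=\frac{6-13t+8t^2-t^3}{6}+\frac{7t-8t^2+t^3}{6}=1-t.$$
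Consequently
$$\int_0^1J=\iint_{0<t<u<1}K(u)\Bigl[\beta(u)(1-p(t))^2+(4-\beta(u))(1-p(u))^2+g(p(t),p(u))\Bigr]dt\,du.$$
By Assertion 3 this is at least $\frac45\int_0^1uK(u)\,du=\frac45\cdot\frac18=\frac1{10}$. This proves Lemma 10. $\square$

### 4.3 Frobenius tours attain the bound

Let $m$ be prime, and let $G=\mathrm{PGL}_2(2^m)$ act on the projective line. This action is triply transitive. List the points as $z_1,\dots,z_n$, and let $\phi$ be the permutation $z\mapsto z^2$. With probability $\frac15$ a player stays at $z_1$. Otherwise she picks $k\in\mathbb Z/m\mathbb Z$ uniformly and tours the line, visiting $\phi^k(z_i)$ in round $i$.

Suppose that $A$ and $B$ both tour, with exponents $k\ne k'$. They meet in round $i$ exactly when $z_i$ is fixed by $\psi=\phi^{-k'}\pi\phi^k$. This map is a projectivity composed with $\phi^{k-k'}$.

We claim that $\psi$ has at most three fixed points. If it has three, conjugate by a projectivity so that they become $0,1,\infty$. The conjugate then equals $\phi^{k-k'}$, since a projectivity fixing three points is the identity. As $m$ is prime, the fixed field of $\phi^{k-k'}$ is $\mathbb F_2$, so there are no further fixed points.

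Thus the last term of (6) vanishes for these tactics. The set $F_r$ consists of $r$ pairwise disjoint cells, and so
$$\sum_{r=1}^n\Lambda_r=\sum_{r=1}^n\left(\frac{\binom r2}{n(n-1)}-\frac{\binom r3}{n(n-1)(n-2)}\right)=\frac{n+1}{6}-\frac{n+1}{24}=\frac{n+1}{8}.$$
If exactly one player tours, the sum of the $\Lambda_r$ is $0$. In every case it is at most $\frac{n+1}{2}$, because $T\le n+1$. By (1),
$$\rho(G)\le\left(\frac1{25}\cdot\frac12+\frac{16}{25}\cdot\frac18+\frac{16}{25m}\cdot\frac12\right)(n+1)\le\left(\frac1{10}+\frac1m\right)(n+1).$$
This completes the proof of Theorem 2. $\square$

## References

[1] S. Alpern, *The rendezvous search problem*, SIAM J. Control Optim. **33** (1995), 673–683.

[2] S. Alpern, *Rendezvous search: a personal perspective*, Oper. Res. **50** (2002), 772–795.

[3] E. J. Anderson and R. R. Weber, *The rendezvous problem on discrete locations*, J. Appl. Probab. **27** (1990), 839–851.

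[4] M. Bonamy, M. Pilipczuk and J.-S. Sereni, *On the effect of symmetry requirement for rendezvous on the complete graph*, arXiv:2002.03764 (February 2020). Journal version, with R. Weber: Math. Oper. Res. **48** (2023), 942–953. Our comments refer to the 2020 version.

[5] J. L. Carter and M. N. Wegman, *Universal classes of hash functions*, J. Comput. System Sci. **18** (1979), 143–154.

[6] J. Cembrano, F. Fischer and M. Klimm, *Faster symmetric rendezvous I: finitely many locations*, arXiv:2604.02058 (2026).

[7] J. Cembrano, F. Fischer and M. Klimm, *Faster symmetric rendezvous II: asymptotics*, arXiv:2612.13935 (2026).

[8] V. Dani, T. P. Hayes, C. Moore and A. Russell, *Codes, lower bounds, and phase transitions in the symmetric rendezvous problem*, Random Structures Algorithms **49** (2016), 742–765.

[9] D. Du, *Anderson–Weber is not asymptotically optimal for symmetric rendezvous on complete graphs*, arXiv:2612.11388 (2026).

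[10] M. Maekawa, *A $\sqrt N$ algorithm for mutual exclusion in decentralized systems*, ACM Trans. Comput. Syst. **3** (1985), 145–159.

[11] R. Weber, *Optimal symmetric rendezvous search on three locations*, Math. Oper. Res. **37** (2012), 111–122.
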